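# Fed-LIST: An Order-Optimal Private Federated Algorithm for Sparse Basis Recovery Below the $\sqrt p$ Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

Recovering an $s$-sparse linear model in $p$ dimensions is difficult when the server sees only Gaussian-noised sums of client messages. The SPriFed-OMP algorithm of Mulay and Lin uses about $\sqrt p$ clients, which is necessary for worst-case designs. We show that the answer changes for Gaussian designs with small additive error. For fixed $s$ and any fixed number of samples per client, we determine the optimal number of clients up to constant factors, as a function of the dimension, the error level $\sigma$ and the privacy budget $\mu$. In the simplest noiseless case it is $\Theta(p^{2/5})$. For clipped Gaussian designs with one sample per client, it is $\Theta((\sqrt{\sigma p}+\sqrt{\log p})/\mu)$ for every fixed $s$. A new algorithm, *Fed-LIST*, attains these rates. The matching lower bounds allow any number of rounds on the same clients, and follow from a general indistinguishability theorem for noisy sums.

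## 1 Introduction

When a linear model has far more parameters than samples, sparsity is what makes it identifiable. In Federated Learning (FL), the few relevant features must be found while the data stay with the clients. A standard way to add Differential Privacy (DP) is to reveal only sums of bounded client messages, perturbed by Gaussian noise.

Mulay and Lin (2024) implement Orthogonal Matching Pursuit with such sums and use about $\sqrt p$ clients. They remark that going lower appears difficult, because releasing $p$ correlations calls for noise of size $\sqrt p$. For random sign features, a lower bound of Asi et al. (2026) confirms this.

However, the setting of Mulay and Lin has more structure. Their recovery theorems require small additive error, their synthetic experiments draw Gaussian features, and they enforce boundedness by clipping. In footnotes they also allow several samples per client, which they treat as an extra privacy cost. We ask how far $\sqrt p$ can be improved under these conditions.

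In this work, we answer the question up to constant factors. For zero additive error and constant privacy budget, our results read as follows.

| Design | Sparsity | Samples per client | Optimal number of clients |
|---|---|---|---|
| Gaussian | $s=1$ | $1$ | $\Theta(p^{2/5})$ |
| Gaussian | $s\ge2$ | at most $s$ | $\Theta(\sqrt p)$ |
| Gaussian | any $s$ | more than $s$ | $\Theta(\sqrt{\log p})$ |
| Clipped Gaussian | any $s$ | $1$ | $\Theta(\sqrt{\log p})$ |

To see where $2/5$ comes from, let $y=\alpha x_j$. The responses of $n$ clients determine $|\alpha|$ to within $n^{-1/2}$. Each client can then discard all but about $p/\sqrt n$ features. A private vote on the remaining features succeeds when $n^2\gtrsim p/\sqrt n$. Our lower bound shows that no further interaction improves on this.

### 1.1 Related Work

**Private sparse learning:** With a trusted server, support recovery needs only logarithmic dependence on $p$ (Thakurta and Smith, 2013; Gu and Cai, 2026). Local selection followed by a private vote appears in Kifer et al. (2012) and Ma et al. (2024). Zhang et al. (2026) remove the polynomial dependence on $p$ with two rounds of user-level shuffling, and prove that it persists for one-round estimation. We use local selection too, but treat clients with so few samples that polynomially many candidates remain.

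**Lower bounds for aggregation:** The closest result is Theorem 4.4 of Asi et al. (2026), an $\Omega(\sqrt p/\mu)$ bound for adaptive Gaussian aggregation on a Boolean selection problem. That problem corresponds to 1-sparse regression with sign features. Cheu and Ullman (2021) treat general families of distributions through an $(\infty\to2)$-norm and a hybrid argument. Their theorem covers pan-privacy and one robust round of shuffling, so clients cannot be queried again. We borrow their norm and their hybrid viewpoint, and prove a bound for noisy sums with unlimited reuse of clients.

**Adaptive sensing:** It is classical that $s+1$ noiseless Gaussian measurements identify a fixed $s$-sparse vector (see Baron et al., 2009). Our vote uses sequential elimination, as in Haupt et al. (2011) and Acharya et al. (2020).

Section 2 gives the model and Section 3 the algorithm. Sections 4 and 5 state the privacy and accuracy results, and Section 6 sketches the lower bounds. Complete proofs are in the appendices.

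## 2 System Model

Client $i\in[n]$ holds a record $D_i=(X_i,y_i)$ of $m$ samples, where
$$y_i=X_i\alpha+\sigma\varepsilon_i,\qquad X_i\in\mathbb R^{m\times p},\qquad \varepsilon_i\sim\mathcal N(0,I_m).$$
All $X_i$ and $\varepsilon_i$ are independent, and $\sigma\in[0,1]$ is known. When discussing a single record $(X,y)$, we write $X_A$ for the columns indexed by $A$.

**Assumption 1 (Coefficients).** The support $S$ of $\alpha$ has known size $s$, and $1\le|\alpha_j|\le2$ for $j\in S$.

**Assumption 2 (Design).** The entries of $X_i$ are i.i.d. They are either standard normal (*Gaussian design*) or standard normal clipped to $[-1,1]$ (*clipped design*). In the second case $m=1$, and the linear model holds for the clipped entries.

**Definition 2.1 [Noisy-sum protocol].** In each of finitely many rounds $t$, the server chooses measurable vector-valued maps $f_{t,i}$ using earlier answers and public coins. It receives
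$$Z_t=\sum_{i=1}^n f_{t,i}(D_i)+G_t,\qquad G_t\sim\mathcal N(0,I).$$
The protocol has *budget* $\mu$ if $\sum_t\|f_{t,i}(D)\|^2\le\mu^2$ for every client $i$, record $D$ and history.

Each round can be implemented by secure aggregation (Bonawitz et al., 2017), as in the NoisySMPC routine of Mulay and Lin. The definition includes SPriFed-OMP and full-batch private gradient descent with any clipping rule. It excludes general secure computation and amplification by secret subsampling.

Let $n_*$ be the least $n$ for which some protocol of budget $\mu$ outputs $S$ with probability at least $3/4$, for every admissible $\alpha$. Throughout, $p\ge8s$ and $0<\mu\le2$. **Constants, including those in $\lesssim$ and $\asymp$, depend only on $s$ and $m$.**

## 3 The *Fed-LIST* Algorithm

Put $L=p^s\sigma^{m-s}$ if $m\ge s$, with $0^0=1$. This is roughly the number of wrong supports that fit one client's Gaussian data. Define
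$$\kappa=\sqrt{\log p}+\begin{cases}\min\{\sqrt p,\ \mu^{1/5}L^{2/5}+L^{1/3}+\sqrt{\sigma L}\}&\text{Gaussian, } m\ge s,\\ \sqrt p&\text{Gaussian, } m<s,\\ \sqrt{\sigma p}&\text{clipped.}\end{cases}$$
The algorithm uses an even number $n\ge C\kappa/\mu$ of clients. The constants $\gamma_0,C_1,c,C$ are fixed in Appendix A, in that order.

**Private voting:** Each of $n'$ clients holds a list of items from a universe $\mathcal U$. Since the lists shrink as items are eliminated, later rounds can afford greater accuracy.

> **Algorithm 1: VOTE$(\mathcal U,M,h,\gamma)$**
>
> Set $k=s+1/\gamma$ and $\lambda_0=0$. All items start active. For $r=1,\dots,\lceil\log_2\log|\mathcal U|\rceil$:
> 1. Set $\lambda_r=2^r\log(100k)$, $\ \nu_r=\gamma n'/\sqrt{2\lambda_r}$, and $M_r=k+(100/\gamma)2^re^{-\lambda_{r-1}}M$.
> 2. A client with at most $M_r$ active items sends their indicator vector divided by $\nu_r$. Other clients send zero.
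> 3. The server multiplies the noisy sum by $\nu_r$ and deactivates items whose noisy count is below $hn'$.
>
> Return the active items.

**Building short lists:** Half of the clients use their responses alone to teach the server something about the coefficients. The other half use this information to discard candidates.

> **Algorithm 2: Fed-LIST**
>
> **Case 1: $\kappa>c\sqrt p$.** Using its first sample $(x,y)$, each client lists $(j,\operatorname{sign}(x_jy))$ whenever $x_jy\ne0$. Run VOTE with $M=p$, $\gamma=\gamma_0$ and $h=\frac12+2\gamma_0$. Return the surviving indices.
>
> In the other cases, set $\gamma=7^{-s}/25$ and $h=2\gamma$.
>
> **Case 2: $\kappa\le c\sqrt p$, Gaussian design.** Set $\tau=\max\{\sigma,p^{-s}\}$ and $\delta=\max\{\tau,\sqrt{\mu/\kappa},1/\kappa\}$.
> 1. Each client in the first half sends $\mu\mathbf 1\{|y_{i1}|\le1\}$. The server chooses $\hat r\in[\sqrt s,2\sqrt s]$ so that $\Pr(|\mathcal N(0,\hat r^2+\sigma^2)|\le1)$ is closest to the noisy frequency.
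> 2. Each other client lists every $s$-set $A$ for which some $a\in\mathbb R^s$ satisfies $|\|a\|-\hat r|\le\delta$ and $\|y-X_Aa\|\le10\sqrt m\,\tau$.
>
> **Case 3: $\kappa\le c\sqrt p$, clipped design.** Set $\tau=\max\{\sigma,1/p\}$.
> 1. Cover $[-2s-1,2s+1]$ by consecutive bins of width $\tau$. Each client in the first half lists the bin containing $y$, if there is one. Run VOTE with $M=1$, and let $\mathcal T$ be the set of centers of surviving bins.
> 2. Each other client lists $j$ if $|x_j|<1$ and, for some $t,t'\in\mathcal T$ with $|t-t'|\ge1$,
> $$\left|y-\tfrac{1+x_j}{2}t-\tfrac{1-x_j}{2}t'\right|\le3\tau.$$
>
> In Cases 2 and 3, return the result of VOTE on the second half's lists, with $M=100(s+C_1\kappa^2)$.

## 4 Privacy Analysis

We use Gaussian Differential Privacy (GDP). Adding standard Gaussian noise to a statistic of $\ell_2$-sensitivity $b$ is $b$-GDP, and the squared parameters add under adaptive composition (Dong et al., 2019, Theorem 2.7 and Corollary 3.3).

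**Theorem 1.** *For large enough $C$, Fed-LIST has budget $\mu$. It is $2\mu$-GDP under replacement of one client's entire record, on all datasets.*

*Proof.* A message in round $r$ of VOTE has squared norm at most $M_r/\nu_r^2$, and
$$\sum_r\frac{M_r}{\nu_r^2}=\frac{2}{\gamma^2n'^2}\sum_r\lambda_rM_r\lesssim\frac{M+\log|\mathcal U|}{n'^2}.$$
Every call has $M+\log|\mathcal U|\lesssim\kappa^2$ and $n'\ge C\kappa/(2\mu)$, so the sum is at most $\mu^2$. Each client joins one vote or sends one scalar bounded by $\mu$. The replacement sensitivity is at most twice the norm bound. ∎

## 5 Accuracy and Optimality of *Fed-LIST*

**Theorem 2 [Gaussian design].** *If $m<s$, then $n_*\asymp\sqrt p/\mu$. If $m\ge s$, then with $L=p^s\sigma^{m-s}$,*
$$n_*\asymp\frac{\sqrt{\log p}}{\mu}+\min\left\{\frac{\sqrt p}{\mu},\ \left(\frac{L}{\mu^2}\right)^{2/5}+\frac{L^{1/3}+\sqrt{\sigma L}}{\mu}\right\}.$$

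**Theorem 3 [Clipped design].** *With one sample per client,*
$$n_*\asymp\frac{\sqrt{\log p}+\sqrt{\sigma p}}{\mu}.$$

Fed-LIST attains the upper bounds in both theorems.

*Remark (The exponent):* Take the Gaussian design with constant $\mu$, $m\ge s$ and $\sigma=p^{-\beta}$. With $\ell=s-(m-s)\beta$, the exponent of $p$ in $n_*$ is
$$\min\left\{\tfrac12,\ \max\left\{0,\ \tfrac{2\ell}{5},\ \tfrac{\ell-\beta}{2}\right\}\right\}.$$
For every $\beta>0$, a constant number of samples per client therefore removes the polynomial dependence on $p$. For the clipped design, every $\beta>0$ beats $\sqrt p$ with a single sample. On the other hand, for the Gaussian design with $s\ge2$ and $m=1$, the exponent $1/2$ of SPriFed-OMP is optimal even without additive error.

**Theorem 4 [Interaction is needed].** *For the Gaussian design with $m\ge s$, every successful one-round protocol has $n\gtrsim\min\{\sqrt p,\sqrt L\}/\mu$.*

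In particular, the $p^{2/5}$ entry of the table cannot be reached in one round. The polynomial lower bounds come from the next theorem. We write $\Pr_P$ for an execution on $n$ i.i.d. records with law $P$.

**Theorem 5 [Indistinguishability under full interaction].** *Let $v$ be a random index, and let $P_v,Q_v$ and $Q$ be laws on records. Define*
$$\Gamma^2=\sup_\Phi\ \mathbb E_v\Big\|\int\Phi\,d(P_v-Q_v)\Big\|^2,$$
*where $\Phi$ ranges over measurable maps into the unit ball of a separable Hilbert space. There is an absolute constant $C_0$ such that, for every protocol of budget $\mu\le2$ and all events $E_v$ determined by the transcript and coins,*
$$\mathbb E_v\Pr\nolimits_{P_v}(E_v)\le\mathbb E_v\Pr\nolimits_Q(E_v)+\eta+C_0(n\mu\Gamma)^{2/3},$$
*where*
$$\eta=\mathbb E_v\min\{\mathrm{TV}(Q_v^n,Q^n),\ C_0n\mu\,\mathrm{TV}(Q_v,Q)\}.$$
*For one-round protocols, the first two terms on the right may be replaced by $\mathbb E_v\Pr_{Q_v}(E_v)$.*

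The laws may be mutually singular, as they are in our application when $\sigma=0$.

## 6 Proof Sketch of the Lower Bounds

To prove Theorem 5, we move the data distribution continuously from $Q_v$ to $P_v$. Under $Q$ the queries are independent of $v$, so they barely distinguish these two laws. The difficulty is to maintain this property along the path.

We split the privacy noise into independent halves $U$ and $V$. The rate of change of the law of $(Z,U)$ is controlled by a function $N(V)$ whose logarithm is Lipschitz. The protocol sees only $U+V$, so Gaussian concentration makes $N(V)$ comparable to $N(U)$ in any dimension. The event that $N(U)$ is small therefore controls the rate at which its own probability changes.

For Theorem 2, we hide $\|\alpha\|$ in an interval too short to be resolved from the responses. An orthogonal decomposition over feature columns then bounds $\Gamma$.

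## 7 Conclusion

We determined how many clients private sparse basis recovery needs on Gaussian and clipped Gaussian designs, up to constants, in $p$, $\sigma$ and $\mu$. The results concern fixed $s$ and $m$. Our constants can grow exponentially or faster in these parameters, and Case 2 enumerates $\binom ps$ supports at each client. The dependence on growing sparsity remains open.

## Appendix A: Proof of the Upper Bounds

The *frequency* of an item is the fraction of lists containing it. Call an item *light* if its frequency is at most $h-\gamma$, and *heavy* if its frequency is at least $h+2\gamma$.

**Lemma 6.** *Suppose the average list size is at most $M$ and at most $k$ items are not light. With probability at least $0.98$, VOTE returns every heavy item and no light item.*

*Proof.* In round $r$, each of the events that an item's noise is at least $\gamma n'$, or at most $-\gamma n'$, has probability at most $e^{-\lambda_r}$. Hence a light item is active at the start of round $r$ with probability at most $e^{-\lambda_{r-1}}$. In the last round, $\lambda_r\ge4.6\max\{2,\log|\mathcal U|\}$. So some light item is returned with probability at most $|\mathcal U|e^{-\lambda_r}<0.001$.

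By Markov's inequality, the expected fraction of clients with more than $M_r-k$ active light items in round $r$ is at most $\gamma2^{-r}/100$. Thus, with probability at least $0.99$, at most $\gamma n'$ clients ever exceed a cap. On this event a heavy item is removed only if its noise falls below $-\gamma n'$. The probability that this happens to some heavy item is at most $k\sum_re^{-\lambda_r}<0.001$. ∎

**Lemma 7.** *In Cases 2 and 3, suppose the second half's lists are i.i.d. Suppose that each of at most $s$ target items is listed with probability at least $5\gamma$, and each other item with probability at most $q=C_1\kappa^2/|\mathcal U|$. For small enough $c$ and large enough $C$, the final vote returns exactly the targets with probability at least $0.95$.*

*Proof.* We have $p\le|\mathcal U|\le p^s$ and $1\le\kappa\le c\sqrt p$. Choose $c\le1/e$ so that $2^{1/\gamma}q\le\kappa/\sqrt p$. The probability that some non-target has frequency above $\gamma$ is at most
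$$p^s2^{n'}q^{\gamma n'}\le p^s(\kappa/\sqrt p)^{\gamma n'}\le p^{s-\gamma C/8}\le0.01.$$
Here we used $n'\ge C\kappa/4$ and the fact that $\kappa\log(\sqrt p/\kappa)$ increases on $[1,\sqrt p/e]$.

By Hoeffding's inequality, all targets have frequency at least $4\gamma$ with probability at least $0.99$. By Markov's inequality, the average list size is at most $M$ with probability at least $0.99$. Now apply Lemma 6. ∎

**Case 1.** For $j\in S$, write $y=\alpha_jx_j+W$, where $W$ is symmetric and independent of $x_j$. The item $(j,\operatorname{sign}\alpha_j)$ is listed with probability
$$\tfrac12+\tfrac12\Pr(|W|<|\alpha_jx_j|)\ge\tfrac12+\tfrac12\Pr(|W|<\tfrac12)\Pr(|x_j|\ge\tfrac12)\ge\tfrac12+5\gamma_0,$$
for some $\gamma_0=\gamma_0(s)>0$. Every other item is listed with probability at most $1/2$. Since $n\ge Cc\sqrt p/2$, all $2p$ frequencies are within $\gamma_0$ of their means with probability at least $0.99$. Lemma 6 applies.

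**Case 2.** Here $\kappa<\sqrt p$, so $m\ge s$ and the second term attains the minimum in $\kappa$. Consequently
$$\kappa^2\ge L\max\{\sigma,\sqrt{\mu/\kappa},1/\kappa\}.$$
It follows that $p^s\tau^{m-s}\delta\le2\kappa^2$. This is immediate if $\tau=\sigma$. If $\tau=p^{-s}$ and $m=s$, use $L\tau=1$. If $\tau=p^{-s}$ and $m>s$, use $p^s\tau^{m-s}\le1$ and $\delta\le2$.

The noisy frequency in Step 1 is unbiased, with standard deviation at most $n'^{-1/2}+(n'\mu)^{-1}\lesssim\delta/\sqrt C$. Its mean, as a function of $\|\alpha\|\in[\sqrt s,2\sqrt s]$, has derivative bounded away from zero. Hence $|\hat r-\|\alpha\||\le\delta$ with probability at least $0.99$. Condition on such an $\hat r$.

The set $S$ is listed whenever $\|\varepsilon\|\le10\sqrt m$, which has probability at least $0.99$.

For $A\ne S$, the response contains a Gaussian column outside $A$ whose coefficient has magnitude at least one. So $y$ has density at most one given $X_A$. Since $\tau\le\delta\le2$, the shell $\{a:|\|a\|-\hat r|\le\delta\}$ is covered by $O(\delta\tau^{-s})$ balls of radius $\tau$. The responses for which $A$ is listed therefore lie in that many balls of radius $\tau(\|X_A\|+10\sqrt m)$ in $\mathbb R^m$. Taking expected volumes,
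$$\Pr(A\text{ is listed})\lesssim\delta\tau^{m-s}\lesssim\kappa^2/p^s.$$
Lemma 7 applies for a suitable $C_1$.

**Case 3.** Here $\tau\le\kappa^2/p\le c^2<1/4$. An entry equals each of $\pm1$ with probability above $1/7$, and $\Pr(|\varepsilon|\le1)>0.68$. For each $\xi\in\{\pm1\}^S$, the interval of radius $\tau$ about $\langle\xi,\alpha_S\rangle$ meets at most three bins. One of them has probability at least $7^{-s}/5=5\gamma$, and its center is within $2\tau$ of $\langle\xi,\alpha_S\rangle$.

All these bins are heavy with probability at least $0.99$. At most $1/\gamma$ bins are not light. By Lemma 6, with probability at least $0.97$, the set $\mathcal T$ contains all these centers and $|\mathcal T|\le1/\gamma$. Condition on such a $\mathcal T$.

For $j\in S$, put $b=\sum_{l\in S\setminus\{j\}}\alpha_l$. Choose $t,t'\in\mathcal T$ within $2\tau$ of $b+\alpha_j$ and $b-\alpha_j$, so that $|t-t'|\ge1$. Then $j$ is listed whenever the other support entries all equal $1$, $|x_j|<1$ and $|\varepsilon|\le1$. This has probability at least $5\gamma$.

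For $j\notin S$, the entry $x_j$ is independent of $y$ and has bounded density on $(-1,1)$. Each pair $t,t'$ confines it to an interval of length at most $12\tau$. So $j$ is listed with probability $O(\tau)=O(\kappa^2/p)$. Lemma 7 applies, and the upper bounds in Theorems 2 and 3 follow. ∎

## Appendix B: Proof of Theorem 5

All constants in this appendix are absolute. Fix the coins. For a transcript $z$, let $F_i(D)$ be the concatenation of the messages $f_{t,i}(D)$ along $z$. We suppress its dependence on $z$. The budget gives $\|F_i(D)\|\le\mu$.

Write the stacked noise as $G=U+V$, where $U,V\sim\mathcal N(0,I/2)$ are independent. Define
$$\mathcal E(u,H)=\exp\big(2\langle u,H\rangle-\|H\|^2\big).$$
Suppose $\|H\|\le b$ and the round-$t$ block of $H$ is determined by the data and earlier rounds. Conditioning round by round gives, for $W\in\{U,V,-V\}$,
$$\mathbb E\,\mathcal E(W,H)=1,\qquad \mathbb E\,\mathcal E(W,H)^2=\mathbb E\big[\mathcal E(W,2H)e^{2\|H\|^2}\big]\le e^{2b^2}.\tag{1}$$

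**Step 1: A derivative formula.** Let $\psi(u)\propto e^{-\|u\|^2}$ be the density of $U$. Given the data, $(Z,U)$ has the positive density
$$\psi(u)\,\psi\Big(z-u-\sum_iF_i(D_i)\Big).$$
At fixed $(z,u)$, replacing $D_i$ by $D$ multiplies this density by $\mathcal E(V,F_i(D)-F_i(D_i))$.

Let $R_0,R_1$ be laws on records, put $\Delta=R_1-R_0$, and let $R_t=R_0+t\Delta$. Differentiating the product measure gives, for any event $B$ determined by $(Z,U)$,
$$\frac{d}{dt}\Pr\nolimits_{R_t}(B)=\mathbb E_{R_t}\Big[\mathbf 1_B\sum_i\int\mathcal E\big(V,F_i(D)-F_i(D_i)\big)\,d\Delta(D)\Big].\tag{2}$$

Since $\Delta$ has total mass zero, we may subtract one from the integrand. By (1) with $b=2\mu$, the derivative is then $O(n\mu\,\mathrm{TV}(R_0,R_1))$. Together with data processing, this shows that the laws of $(Z,U)$ under $Q_v$ and $Q$ are within $\eta$ in total variation, on average over $v$.

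**Step 2: A log-Lipschitz envelope.** From now on, $\Delta=P_v-Q_v$. For each transcript define
$$g_i(u)=\int\mathcal E(u,F_i(D))\,d\Delta(D),\qquad N_i(u)=\sup_x|g_i(u+x)|e^{-8\|x\|},\qquad N=\Big(\sum_iN_i^2\Big)^{1/2}.$$
These functions are finite because $\|F_i\|\le2$. The triangle inequality gives $N(u+x)\le e^{8\|x\|}N(u)$. So either $N\equiv0$ or $\log N$ is $8$-Lipschitz.

Let $T_{i,k}(u)=\int\mathcal E(u,F_i(D))F_i(D)^{\otimes k}\,d\Delta(D)$. Expanding $e^{2\langle x,F_i\rangle}$ gives
$$|g_i(u+x)|\le\sum_{k\ge0}\frac{(2\|x\|)^k}{k!}\|T_{i,k}(u)\|\le e^{8\|x\|}\sup_k4^{-k}\|T_{i,k}(u)\|,$$
where tensors carry the Euclidean norm. Hence $N_i(u)^2\le\sum_k16^{-k}\|T_{i,k}(u)\|^2$.

Consider the map
$$\Phi_i(D)=\Big(\mathcal E(U,F_i(D))-1,\ \big(4^{-k}\mathcal E(U,F_i(D))F_i(D)^{\otimes k}\big)_{k\ge1}\Big).$$
We regard its value as an element of the Hilbert space of square-integrable functions of $(Z,U)$ under $\Pr_Q$. The map does not depend on $v$. By (1), for every $D$,
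$$\|\Phi_i(D)\|^2\le e^{2\mu^2}-1+e^{2\mu^2}\sum_{k\ge1}(\mu/4)^{2k}\lesssim\mu^2.$$
Moreover, $\int\Phi_i\,d\Delta=(4^{-k}T_{i,k}(U))_{k\ge0}$. The definition of $\Gamma$ therefore yields
$$\mathbb E_v\mathbb E_Q\,N(U)^2\lesssim n\mu^2\Gamma^2.\tag{3}$$

**Step 3: Comparing the two halves.** Under any data distribution, condition on the data and on $G$. This fixes $Z$, and hence the function $N$. The vector $W=U-V$ is still standard Gaussian. If $N\not\equiv0$, then
$$\log\frac{N(V)}{N(U)}=\log N\Big(\frac{G-W}{2}\Big)-\log N\Big(\frac{G+W}{2}\Big)$$
is an $8$-Lipschitz function of $W$. It is odd, so its mean is zero.

A mean-zero $b$-Lipschitz function $f$ of a standard Gaussian vector satisfies $\mathbb Ee^{tf}\le e^{t^2b^2/2}$ (Boucheron et al., 2013, Theorem 5.5). Thus, for every $\theta>0$,
$$\mathbb E\big[\mathbf 1\{N(U)\le\theta\}\,N(V)^2\big]\le e^{128}\theta^2.\tag{4}$$

**Step 4: Moving from $Q_v$ to $P_v$.** Let $B_v=E_v^c\cap\{N(U)\le\theta\}$, which is determined by $(Z,U)$. We have the identity
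$$\mathcal E(V,F-F')=\mathcal E(-V,F')\,\mathcal E(V+F',F).$$
So the $i$-th integral in (2) equals $\mathcal E(-V,F_i(D_i))\,g_i(V+F_i(D_i))$, and the last factor is at most $e^{16}N_i(V)$ in absolute value. Cauchy–Schwarz, (1) and (4) give
$$\Big|\frac d{dt}\Pr\nolimits_{R_t}(B_v)\Big|\le e^{16}\Big(\sum_i\mathbb E\,\mathcal E(-V,F_i(D_i))^2\Big)^{1/2}\big(\mathbb E\,\mathbf 1_{B_v}N(V)^2\big)^{1/2}\lesssim\sqrt n\,\theta.$$

Integrate over $t$, pass from $Q_v$ to $Q$ by Step 1, and apply Markov's inequality to (3). This gives
$$\mathbb E_v\Pr\nolimits_{P_v}(E_v)\le1-\mathbb E_v\Pr\nolimits_{P_v}(B_v)\le\mathbb E_v\Pr\nolimits_Q(E_v)+\eta+O\Big(\frac{n\mu^2\Gamma^2}{\theta^2}+\sqrt n\,\theta\Big).$$
Choose $\theta=(n\mu\Gamma)^{2/3}/\sqrt n$, or let $\theta\to0$ if $\Gamma=0$.

In a one-round protocol, $N$ does not depend on $Z$. Then (3) also holds under $Q_v$, and the passage to $Q$ is unnecessary. ∎

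## Appendix C: Proof of the Lower Bounds

Fix a successful protocol with output $\hat S$, and draw $S$ uniformly among the $s$-sets.

### C.1 The logarithmic term

Given the data and coins, the KL divergence of the transcript from pure noise is $\frac12\mathbb E\|\sum_iF_i(D_i)\|^2\le n^2\mu^2/2$. This bounds the mutual information between $S$ and the transcript. Fano's inequality gives
$$\tfrac34\log\tbinom ps\le n^2\mu^2/2+\log2.$$
Since $\binom ps\ge p\ge8$, we obtain $n\mu\gtrsim\sqrt{\log p}$ for both designs.

### C.2 Decomposing a query

Let $v=(S,a)$, where $a=\alpha_S\in[1,2]^s$ is independent of $S$. Let $P_v$ be the law of a record, and let $Q_v$ be the product of its $X$-marginal and its $y$-marginal. Then $Q_v$ does not depend on $S$. Take $E_v=\{\hat S=S\}$. Under $Q_v$, or under any fixed $Q$, this event has average probability at most $1/8$. Theorem 5 thus gives
$$n\mu\gtrsim1/\Gamma\qquad\text{if }\eta\le1/8\text{, or if there is only one round.}\tag{5}$$

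Fix $\Phi$ with $\|\Phi\|\le1$. For each $y$, take its orthogonal decomposition over the independent columns (Efron and Stein, 1981):
$$\Phi_A(X_A,y)=\sum_{B\subseteq A}(-1)^{|A\setminus B|}\,\mathbb E_{X_{B^c}}\Phi(X,y).$$
Then $\|\Phi_A\|\le2^{|A|}$, and $\sum_A\mathbb E_X\|\Phi_A(X_A,y)\|^2\le1$ for every $y$. Under $P_v$, the columns outside $S$ are independent of $(X_S,y)$. The term $A=\emptyset$ integrates to $\int\Phi\,dQ_v$, so
$$\int\Phi\,d(P_v-Q_v)=\sum_{\emptyset\ne A\subseteq S}J_A,\qquad J_A=\int\Phi_A\,dP_v.$$
To bound $\Gamma^2$, it suffices to bound $\mathbb E_v\sum_{\emptyset\ne A\subseteq S}\|J_A\|^2$.

Let $w(y)\propto\|y\|^{-1/2}e^{-\|y\|}$ be a probability density on $\mathbb R^m$, and put
$$b_A=\int w(y)\,\mathbb E_X\|\Phi_A(X_A,y)\|^2\,dy.$$
Since $\sum_Ab_A\le1$,
$$\mathbb E_S\sum_{\emptyset\ne A\subseteq S}b_A\le s/p,\qquad \mathbb E_S\,b_S\lesssim p^{-s}.\tag{6}$$
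If the conditional density of $y$ given $X_A$ is at most $H$, then Cauchy–Schwarz and the sub-Gaussian tails of $y$ give
$$\|J_A\|^2\le\mathbb E_{P_v}[1/w(y)]\ \mathbb E_{P_v}\big[w(y)\|\Phi_A\|^2\big]\lesssim Hb_A.\tag{7}$$

### C.3 Proof of Theorem 3

By C.1, we may assume $\sigma>0$. Fix $a=(1,\dots,1)$ and take $Q=Q_v$, so that $\eta=0$. The additive error allows $H=1/\sigma$ in (7). By (6), $\Gamma^2\lesssim1/(\sigma p)$, and (5) gives $n\mu\gtrsim\sqrt{\sigma p}$. ∎

### C.4 The norm for the Gaussian design

**Lemma 8.** *Let $m\ge s$ and $L>0$. Suppose $a$ has density $O(1/\delta)$ on $[1,2]^s$, where $\delta\gtrsim p^{-1/2}$. Then*
$$\Gamma^2\lesssim\frac1p+\frac1{L\max\{\sigma,\delta\}}.$$

*Proof.* If $A\subsetneq S$, a remaining Gaussian column allows $H=1$ in (7). By (6), these terms contribute $O(1/p)$. If $\sigma>0$, taking $H=\sigma^{-m}$ gives $\mathbb E_v\|J_S\|^2\lesssim1/(\sigma L)$. It remains to prove
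$$\mathbb E_v\|J_S\|^2\lesssim1/p+1/(\delta L).\tag{8}$$
Below, $X$ denotes the $m\times s$ matrix $X_S$.

**Case A: $m>s$.** Here $\sigma>0$. Let $\varphi_\sigma$ be the density of $\sigma\varepsilon$. Then $J_S(a)$ is the pairing of $\Phi_S$ with $k_a(X,y)=\varphi_\sigma(y-Xa)/w(y)$ in $L^2(\mathrm{Law}(X)\otimes w)$.

Let $Y=Xa+\sigma\varepsilon$ and $Y'=Xa'+\sigma\varepsilon'$, with independent errors. Writing $\rho$ for densities,
$$\langle k_a,k_{a'}\rangle=\int\frac{\rho_{Y,Y'}(y,y)}{w(y)}\,dy=\rho_{Y-Y'}(0)\ \mathbb E\big[1/w(Y)\,\big|\,Y-Y'=0\big].$$
The difference $Y-Y'$ has law $\mathcal N(0,(\|a-a'\|^2+2\sigma^2)I_m)$. Given that it vanishes, $Y$ is a centered Gaussian with covariance at most $(4s+1)I_m$. Thus
$$0\le\langle k_a,k_{a'}\rangle\lesssim(\|a-a'\|^2+\sigma^2)^{-m/2}.$$
The right side has integral $O(\sigma^{s-m})$ over $a'\in\mathbb R^s$. Schur's test bounds the norm of the operator with this Gram kernel by the same quantity. Applying this to each coordinate of $\Phi_S$ gives
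$$\int_{[1,2]^s}\|J_S(a)\|^2\,da\lesssim\sigma^{s-m}b_S.$$
The density bound on $a$ and (6) now give (8).

**Case B: $m=s$.** For fixed $\varepsilon$, shifting the response argument of $\Phi$ by $\sigma\varepsilon$ gives another map bounded by one. By Jensen's inequality, it therefore suffices to prove (8) for $\sigma=0$. Put
$$u(X)=|\det X|^{-1}\sup_{a\in[1,2]^s}1/w(Xa).$$
For any measurable set $\Omega$ of matrices, Cauchy–Schwarz and the substitution $y=Xa$ give
$$\begin{aligned}\int_{[1,2]^s}\big\|\mathbb E_X\mathbf 1_\Omega\Phi_S(X,Xa)\big\|^2da&\le\mathbb E[\mathbf 1_\Omega u]\ \mathbb E_X\!\int|\det X|\,w(Xa)\,\|\Phi_S(X,Xa)\|^2da\\&\le\mathbb E[\mathbf 1_\Omega u]\ b_S.\end{aligned}$$

If $s=1$, then $u(X)\lesssim|X|^{-1/2}e^{2|X|}$ is integrable. Taking $\Omega=\mathbb R$ gives $\mathbb E_v\|J_S\|^2\lesssim1/(\delta p)=1/(\delta L)$.

If $s\ge2$, take $\Omega=\{|\det X|\ge1/p\}$. By Gram–Schmidt, $|\det X|$ is a product of independent $\chi_1,\dots,\chi_s$ variables, so $\mathbb E|\det X|^{-3/4}<\infty$. Hence $\Pr(\Omega^c)\lesssim p^{-1/2}$. On $\Omega$ we have $|\det X|^{-1}\le\sqrt p\,|\det X|^{-1/2}$, so Hölder's inequality with exponents $3/2$ and $3$ gives $\mathbb E[\mathbf 1_\Omega u]\lesssim\sqrt p$. Using $\|\Phi_S\|\le2^s$ on $\Omega^c$, we conclude that
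$$\mathbb E_v\|J_S\|^2\lesssim1/p+p^{1/2-s}/\delta\lesssim1/p.\qquad∎$$

### C.5 Proof of Theorems 2 and 4

Let $m\ge s$. If $L=0$, then C.1 suffices, and if $n\mu\ge\sqrt p$, there is nothing to prove. Otherwise set
$$\delta=c_1\max\{n^{-1/2},(n\mu)^{-1}\}$$
for a small constant $c_1$. Then $\delta\ge c_1p^{-1/2}$, and C.1 lets us ensure $\delta\le1/4$.

Put $r_0=\frac32\sqrt s$, and draw $a$ uniformly from
$$\{a\in[1,2]^s:\ |\|a\|-r_0|\le\delta\}.$$
This set has volume $\gtrsim\delta$, so Lemma 8 applies.

Under $Q_v$, the response is $\mathcal N(0,(\|a\|^2+\sigma^2)I_m)$ and is independent of $X$. Let $Q$ be the same law with $r_0$ in place of $\|a\|$. The KL divergence between $Q_v$ and $Q$ is $O(\delta^2)$, so Pinsker's inequality gives
$$\eta\lesssim\delta\min\{\sqrt n,n\mu\}=c_1.$$
For small $c_1$ we have $\eta\le1/8$. Then (5) and Lemma 8 yield
$$(n\mu)^2\gtrsim\min\Big\{p,\ L\max\big\{\sigma,\ n^{-1/2},\ (n\mu)^{-1}\big\}\Big\}.$$
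Hence either $n\gtrsim\sqrt p/\mu$, or all three of the following hold:
$$n\gtrsim\sqrt{\sigma L}/\mu,\qquad n\gtrsim(L/\mu^2)^{2/5},\qquad n\gtrsim L^{1/3}/\mu.$$
Together with C.1, this proves Theorem 2 for $m\ge s$.

If $m<s$, then $s\ge2$. Clients can discard samples, so the lower bound for $m=s$ applies. In that case $L^{1/3}=p^{s/3}\ge\sqrt p$, which gives $n\gtrsim\sqrt p/\mu$.

For Theorem 4, we may assume $L>0$. Draw $a$ uniformly from $[1,2]^s$. Lemma 8 with $\delta=1$ gives $\Gamma^2\lesssim1/p+1/L$, and the one-round case of (5) completes the proof. ∎
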